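# When State Merging Learns from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-merging algorithm is *sound* for a language if it never overgeneralizes on a sample of that language. Angluin's algorithm ZR identifies every regular language for which it is sound. Heinz (2008) showed that this fails once one line of ZR is deleted. We determine when it holds, for all monotone merging criteria definable in monadic second-order logic. If the algorithm eventually generalizes on each one-loop language $uv^*w$, then on every regular language it converges to the smallest sound language containing the target. If it does not, then no learner of any kind identifies the sound languages from positive data. It is decidable which case holds. For finite rule programs that only merge states with a common tail, which include the algorithms of Angluin, Fernau and Heinz, identifiability implies identifiability in polynomial time and data. In contrast, there is one such program for which it is undecidable whether a given regular language is learned.

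## 1 Introduction

A learner who sees only positive examples cannot identify the regular languages in the limit [1], and so needs a bias about how to generalize. A standard way to express this bias is to build the prefix tree of the sample and merge the states that meet some criterion. The reversible languages, the strictly locally testable languages and the function distinguishable languages are all learned in this way [2,3,4,5,6].

Muggleton [4] asked for a map of the language classes that state merging can yield. Heinz [7] took up this challenge in search of a learnable class of phonotactic patterns, and found that the outcome is sensitive to the criterion. Angluin's ZR merges final states, and also merges states with a common $a$-successor. It identifies every regular language on which it never overgeneralizes. If the second instruction is dropped, these languages form the 1-final-deterministic class, which is not identifiable by any method. The algorithm learns only a proper subclass, the left-to-right iterative (LRI) languages. Heinz's witness to the failure is the one-loop language $ab^*c$.

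This paper shows that one-loop languages account for every failure of this kind. We consider all criteria that are definable in monadic second-order logic (MSO) and are *monotone*, meaning that a reason to merge is not cancelled by further data or further merges. There are three main results.

First, the languages for which a criterion is sound form an identifiable class iff its algorithm generalizes on every language $uv^*w$. In that case the algorithm itself identifies the class, and it converges on all regular languages (Theorem 1). Whether this happens can be decided from the criterion (Theorem 2). Second, for finite rule programs that only merge states with a common tail, the class is either identifiable in polynomial time and data or not identifiable at all (Theorem 3). Third, the map cannot be refined to individual languages: for one fixed program, the analogue of LRI has an undecidable membership problem (Theorem 4).

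The closest general result is Fernau's [6]. He guards the instructions of ZR by a finite-state function of the prefix read so far, and proves that each resulting class is identifiable. Convergence on arbitrary regular targets is known for these classes [6], and earlier for the $k$-reversible ones [8]. These theorems give sufficient conditions for one family of criteria, and §7 exhibits an identifiable class contained in none of their classes. Angluin's tell-tale condition [9] is necessary and sufficient for indexed families, but is not a decision procedure. It becomes one for automatic families [10]. However, an automatic family has a uniform bound on the number of tails among prefixes of equal length, so it cannot contain even the zero-reversible languages over two letters. Other general treatments assume a lattice of hypotheses [11] or enrich the data [12].

Several of our tools are borrowed. The algorithm of §3 is a form of the chase from database theory [13], and Lemma 2 follows the usual argument for it (cf. [2]). Lemma 3 pumps by MSO types, and Lemma 4 is a relative of the star–comb lemma of graph theory [14].

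Notation is fixed in §2, and merging criteria are defined in §3. §4 isolates the obstruction to learning. §5 proves the characterization and its decidability, §6 proves the polynomial bound, and §7 shows the limits of these results. §8 lists open questions.

## 2 Preliminaries

### 2.1 Strings and Languages

The alphabet $\Sigma$ is finite, $s=|\Sigma|+1$, and $\lambda$ is the empty string. All languages are nonempty. $Pref(L)$ is the set of prefixes of words of $L$, and $T_L(u)=\{z:uz\in L\}$ is the set of *tails* of $u$. A *sample* is a finite language. Its *length* is the sum of the lengths of its words.

### 2.2 Identification in the Limit

A *text* for $L$ is an infinite sequence whose range is $L$. A learner *identifies* a class if, on each text for each member $L$, its conjectures converge to a grammar for $L$. A sample $S\subseteq L$ is *characteristic* for $L$ in a class if every member containing $S$ contains $L$.

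Our proofs of non-identifiability use the following standard fact [1,9]. It applies even to noncomputable learners that may keep switching between correct grammars.

**Lemma 1.** *A class is not identifiable if it contains a chain $L_0\subseteq L_1\subseteq\cdots$ and its union $L$, with $L_t\ne L$ for all $t$.*

*Proof.* Suppose a learner succeeds on each $L_t$. Build a text for $L$ in stages. At each stage append the next word of an enumeration of $L$. The words listed so far lie in some $L_t$, so continue with a text for $L_t$ until the learner conjectures $L_t$. On the resulting text the learner is wrong infinitely often. □

### 2.3 Finite State Acceptors

Unless stated otherwise, an *acceptor* is finite, deterministic and trimmed. Thus it has one initial state, its transition function is partial, and each state lies on an accepting path. $A(u)$ is the state of $A$ reached by $u$. A state *accepts* $z$ if $z$ leads from it to a final state. $PT(S)$ is the prefix tree of $S$.

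A *homomorphism* $A\to B$ maps states to states and preserves the initial state, the final states and the transitions. It must send $A(u)$ to $B(u)$. Hence there is at most one, and its existence implies $L(A)\subseteq L(B)$. If it is injective, $A$ is a *subacceptor* of $B$. If a possibly infinite deterministic automaton $U$ accepts a sample $S$, then $U|S$ is the acceptor formed by the states, transitions and final states used in accepting $S$.

The graph $A^+$ is obtained from $A$ by adding a vertex $\top$ and, from each final state, an edge to $\top$ with a new label $\dashv$. Spanning trees of $A$ are directed away from the initial state.

### 2.4 Logic

An acceptor is a relational structure with one binary relation for each letter and unary relations $start$ and $final$. In $A^+$ the $\dashv$-edges take the place of $final$. The *$k$-type* of a structure with two distinguished vertices is the set of MSO formulas of quantifier rank at most $k$ that it satisfies. We use three known facts.

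- **(F1)** The number of $k$-types has a computable finite bound. Suppose $G$ and $G'$ have the same $k$-type, and each is glued to a further structure $H$ along the distinguished vertices. Then the results satisfy the same sentences of rank at most $k$ [15,16].
- **(F2)** Given an MSO sentence and a number $t$, it is decidable whether the sentence has a finite model of tree-width at most $t$ [16].
- **(F3)** An MSO property of the tree unfolding of a rooted labelled graph is effectively an MSO property of the graph itself [17].

## 3 Merging Criteria

A *criterion* $\theta$ assigns to each acceptor $A$ a binary relation $\theta^A$ on its states. It is *monotone* if $\theta^A(p,q)$ implies $\theta^B(g(p),g(q))$ for every homomorphism $g:A\to B$. It is *regular* if it is monotone and defined by an MSO formula. An acceptor is *stable* if $\theta^A(p,q)$ implies $p=q$.

*Remark 1.* For a monotone criterion, every subacceptor of a stable acceptor is stable.

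**Algorithm 1.** The merging learner $M$ for $\theta$

```
Input: a sample S.
Let A = PT(S).
while θ holds in A of two distinct states do
    Merge them.
    Fold: while a state has two distinct a-successors, merge those.
end while
Output: M(S) = A.
```

Write $\langle S\rangle$ for the language of $M(S)$.

**Lemma 2.** *Let $\theta$ be monotone. Then $M(S)$ is stable, accepts $S$, and has a homomorphism to every stable acceptor that accepts $S$.*

*Proof.* The first two claims are immediate. If $B$ is stable and accepts $S$, there is a homomorphism $PT(S)\to B$. States merged because of $\theta$ have the same image, since $\theta$ is monotone and $B$ is stable. States merged by folding have the same image, since $B$ is deterministic. So the homomorphism survives every step. □

It follows that $M(S)$ is independent of the order of the merges, up to isomorphism, and we name its states canonically. If $S\subseteq S'$ there is a homomorphism $M(S)\to M(S')$. If also $S'\subseteq\langle S\rangle$, then $M(S')=M(S)$. So $M$ identifies exactly the languages in

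$$Learn(\theta)=\{\langle S\rangle: S\text{ a sample}\}.$$

A regular language $L$ is *sound* if $\langle S\rangle\subseteq L$ for every sample $S\subseteq L$. Let $Sound(\theta)$ be the class of these languages. By Lemma 2 it contains the language of every stable acceptor, and hence contains $Learn(\theta)$. Call $\theta$ *complete* if $Learn(\theta)=Sound(\theta)$.

Many criteria have a simple syntactic form. A *rule program* has finitely many unary *marks* and finitely many rules. The body of a rule is a conjunction of atoms $x\xrightarrow{a}y$, $start(x)$, $final(x)$ and $\mu(x)$, where $\mu$ is a mark. Its head is either $\mu(x)$ or "merge $x,y$". A *match* assigns states, not necessarily distinct, to the variables of the rule so that the body holds. A marking of the states is *closed* if it satisfies all rules with a mark as head. The criterion of the program holds of $(p,q)$ if, under the least closed marking, some merging rule has a match sending $x,y$ to $p,q$.

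A closed marking pulls back along a homomorphism to a closed marking. Therefore homomorphisms preserve least marks and matches, even between untrimmed automata. The least closed marking is also MSO-definable. So every rule program defines a regular criterion. For a fixed program, Algorithm 1 runs in polynomial time.

Table 1 lists some rule programs. Fernau's finite-state function $f$ is computed by marks, one for each of its values. The last column is justified in Remark 2.

**Table 1.** Some merging criteria

| | Merge $p$ and $q$ if | $Learn(\theta)$ | Status |
|---|---|---|---|
| 1 | both are final | LRI [7] | fails on $a^*b$ |
| 2 | they share an $a$-successor for some $a$ | finite languages | fails on $a^*$ |
| 3 | 1 or 2 holds | zero-reversible [2] | complete |
| 4 | 3 holds and they share an incoming word of length $k$ | $k$-reversible [2] | complete |
| 5 | 3 holds and they share an $f$-value | $f$-distinguishable [6] | complete |
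| 6 | they accept a common word of length at most $k$ | generalizes LRI | fails on $a^*b^{k+1}$ |

Row 1 refers to Heinz's algorithm with its folding step. That step can change the language: on $\{\lambda,a^2,a^5\}$ it turns $(a^2+a^3)^*$ into $a^*$. Everything below transfers to suffix trees by reversal.

## 4 Combs

A *comb of size $m$* in $A$ consists of a vertex $h$ of $A^+$, called the *hub*, and the following simple paths in $A^+$ (Fig. 1).

1. The *spine* runs from the initial state through distinct states $b_1,\dots,b_m$, in that order, and ends at $b_m$. Its part strictly before $b_1$ is the *handle*.
2. For each $i$, a *tooth* with at least one edge runs from $b_i$ to $h$.
3. The *exit* runs from $h$ to $\top$. It has no edges if $h=\top$.

The interiors of the teeth must be disjoint from one another, from the spine and from the exit. The exit, including $h$, may meet the spine only in the handle. These paths form $C^+$ for a subacceptor $C$ of $A$.

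```
start --handle--> b1 ----> b2 ----> ... ----> bm
                   \        |                 /
                    \       |     teeth      /
                     `----> h <-------------'
                            |
                            `--exit--> ⊤
```

**Fig. 1.** A comb. The exit may pass through the handle.

For the rest of this section, $\theta$ is regular. Let $\varphi$ be an MSO sentence saying that a graph is $A^+$ for a stable acceptor $A$, and let $k$ be its quantifier rank. Using (F1), compute a number $\kappa$ larger than the number of $k$-types.

The first lemma shows that one large comb defeats every learner.

**Lemma 3.** *Suppose a stable acceptor has a comb of size $\kappa$. Then there are words $u,v,w$ and stable acceptors $C_0,C_1,\dots$, each a subacceptor of the next, such that*

1. *$C_t$ has a comb of size $t+1$;*
2. *$C_t$ accepts $uv^iw$ for $i\le t$ and rejects $uv^{t+1}w$;*
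3. *$\bigcup_t L(C_t)$ is regular and sound.*

*Proof.* By Remark 1, the acceptor $C$ formed by the comb is stable. Let $G_i$ consist of the exit, the spine up to $b_i$, and the teeth numbered below $i$. Let $H_i$ consist of the spine from $b_i$ on and the remaining teeth. These parts meet exactly in $b_i$ and $h$, which we distinguish, and gluing them gives $G_iH_i=C^+$.

There are $i<j$ such that $G_i$ and $G_j$ have the same $k$-type. Let $D$ consist of the spine from $b_i$ to $b_j$ and teeth $i,\dots,j-1$, so that $G_j=G_iD$. Write $D^t$ for $t$ copies of $D$ placed end to end and sharing their hub. By (F1), if $G_iD^tH_i$ satisfies $\varphi$, then so does $G_jD^tH_i=G_iD^{t+1}H_i$. Hence all these graphs represent stable acceptors.

Let $u$ label the spine up to $b_i$, and let $v$ label the spine from $b_i$ to $b_j$. Let $w{\dashv}$ label tooth $i$ followed by the exit. Inside $G_iD^tH_i$, keep only the exit, the spine labelled $uv^t$, and the $t+1$ copies of tooth $i$. This defines $C_t$, which is stable by Remark 1 and is a subacceptor of $C_{t+1}$.

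Claim 1 and the first half of claim 2 hold by construction. The only edge leaving $C_t(uv^t)$ begins a tooth. By determinism at $b_i$, its label is not the first letter of $v$. So $C_t$ rejects $uv^{t+1}w$.

For claim 3, attach to $C_0$ a new cycle labelled $v$ at the state $C_0(u)$. The union of the $C_t$ maps onto this acceptor by winding the spine round the cycle and identifying the teeth. The map is bijective on the edges leaving each vertex, including $\dashv$-edges. The two automata therefore accept the same language, which is thus regular. Each sample $S$ of it lies in some $L(C_t)$, and then $\langle S\rangle\subseteq L(C_t)$ by Lemma 2. So the language is sound. □

The second lemma shows that, without large combs, only boundedly many states can be close to acceptance.

**Lemma 4.** *Suppose no stable acceptor has a comb of size $\kappa$. Let $B$ be stable, with spanning tree $T$.*

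1. *Let $T'$ be a connected subgraph of $T$ that is disjoint from some path from $h$ to $\top$. Then at most $s^{\kappa-1}$ states of $T'$ have an edge to $h$.*
2. *At most $n\cdot n!\,s^{\kappa n}$ states of $B$ accept a word of length less than $n$.*

*Proof.* (1) Below each state of $T'$ that has an edge to $h$, attach a new leaf. Prune the branches that contain no new leaf. Every vertex now has at most $s$ children. If there are more than $s^{\kappa-1}$ leaves, some downward path passes through $\kappa$ branching vertices $b_1,\dots,b_\kappa$. From each $b_i$, leave that path through another child, descend to a new leaf, and read the last step as an edge to $h$. These are the teeth of a comb whose spine is the path in $T$ from the initial state to $b_\kappa$. This contradicts the hypothesis.

(2) Let $h$ be at distance $d$ from $\top$. Delete from $T$ the $d$ states on a shortest path from $h$ to $\top$. At most $(s-1)d+1$ components remain. By part 1, the number of predecessors of $h$ is at most

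$$d+((s-1)d+1)s^{\kappa-1}\le(d+1)s^\kappa .$$

By induction, at most $d!\,s^{\kappa d}$ vertices are at distance $d$ from $\top$. Sum over $1\le d\le n$. □

## 5 Complete Criteria

The next lemma turns a bound on states into a bound on data. The sample is grown so that every state of every intermediate hypothesis stays close to acceptance.

Let $L$ be accepted by a trimmed *nondeterministic* acceptor with $n$ states, initial set $I$ and transition function $\delta$. For each state take its least accepted word in length-lexicographic order, and let $W$ be the set of these words. Then $W$ is suffix-closed and has at most $n$ words, each of length less than $n$.

**Lemma 5.** *Let $\theta$ be monotone. Suppose that in every stable acceptor at most $N$ states accept a word of $W$. Then there is a sample $S\subseteq L$ of length $O(n^4N^3)$ with $L\subseteq\langle S\rangle$.*

*Proof.* We define prefix-closed sets $P_0\subseteq P_1\subseteq\cdots\subseteq Pref(L)$, starting from $P_0=\{\lambda\}$. Given $P_\ell$, put

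$$S_\ell=(P_\ell\cdot W)\cap L,\qquad M_\ell=M(S_\ell).$$

Every word of $P_\ell$ extends by a word of $W$ to a word of $S_\ell$. Since $P_\ell$ is prefix-closed and $W$ is suffix-closed, so does every word of $Pref(S_\ell)$. Thus every state of $M_\ell$ accepts a word of $W$, and $M_\ell$ has at most $N$ states.

Say that $x$ *reaches* $(q,p)$ at stage $\ell$ if $q\in\delta(I,x)$ and $p=M_\ell(x)$. For each pair reached by a word of $P_\ell$, choose one such word $u$. Obtain $P_{\ell+1}$ by adding all words $ua\in Pref(L)$ with $u$ chosen and $a\in\Sigma$. This adds at most $|\Sigma|nN$ words.

We claim that if $|x|\le\ell$ and $q\in\delta(I,x)$, then $M_\ell(x)$ is defined and some word of $P_\ell$ reaches $(q,M_\ell(x))$. This holds for $\ell=0$. The homomorphism $M_\ell\to M_{\ell+1}$ preserves the claim for words already covered. Let $|x|=\ell$, $q\in\delta(I,x)$ and $q'\in\delta(q,a)$, and let $u$ be the word chosen for $(q,M_\ell(x))$. Then $ua\in P_{\ell+1}$, $q'\in\delta(I,ua)$ and $M_{\ell+1}(xa)=M_{\ell+1}(ua)$. This proves the claim.

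Take $\ell=nN$ and $S=S_\ell$. There are at most $nN$ pairs, so every reachable pair $(q,p)$ is reached by a word shorter than $\ell$. By the claim, if $q$ has an $a$-transition, so does $p$. If $q$ is final, the pair is reached by a word of $P_\ell\cap L\subseteq S$, so $p$ is final. Hence $L\subseteq\langle S\rangle$. Finally, $S$ has $O(n^3N^2)$ words, each of length at most $nN+n$. □

**Theorem 1.** *For a regular criterion $\theta$, the following are equivalent.*

1. *Some learner identifies $Sound(\theta)$ in the limit from positive data.*
2. *$\theta$ is complete; that is, $M$ identifies $Sound(\theta)$.*
3. *On every text for every regular language $L$, the learner $M$ converges to an acceptor for the smallest sound language containing $L$.*
4. *For all words $u,v,w$ there is $t$ such that $uv^*w\subseteq\langle\{uv^iw:i\le t\}\rangle$.*
5. *The combs in stable acceptors have bounded size.*

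*When these hold, each sound language with an $n$-state nondeterministic acceptor has a characteristic sample of length $2^{O(n\log n)}$.*

*Proof.* Assume (5). By Lemma 3, no stable acceptor has a comb of size $\kappa$. For a regular $L$, Lemmas 4 and 5 then give a sample $S\subseteq L$ of length $2^{O(n\log n)}$ with $L\subseteq\langle S\rangle$. Once $S$ has appeared in a text for $L$, the conjecture remains $M(S)$. The language $\langle S\rangle$ is sound and is contained in every sound language that contains $S$. This proves (3) and the bound on characteristic samples.

Clearly (3) implies (2), and (2) implies (1). Applying (3) to $uv^*w$ gives (4).

If (5) fails, Lemma 3 applies. By Lemma 2, $\langle\{uv^iw:i\le t\}\rangle\subseteq L(C_t)$, and $L(C_t)$ omits $uv^{t+1}w$. So (4) fails. The languages $L(C_t)$ form a strictly increasing chain of sound languages with a sound union, so (1) fails by Lemma 1. □

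*Remark 2.* The hub of a comb of size $m$ has at least $m$ predecessors. In rows 3–5 of Table 1, stable acceptors have boundedly many final states and bounded in-degree, so these criteria are complete. This recovers the identifiability and convergence theorems of [2,6,8]. In row 2 all prefix trees are stable. In row 6, of which row 1 is the case $k=0$, the combs with spine $a^t$, teeth $b$ and exit $b^k{\dashv}$ are stable.

**Theorem 2.** *Given a rule program, or any MSO formula that defines a monotone criterion, it is decidable whether the conditions of Theorem 1 hold.*

*Proof.* By Lemma 3, they fail iff some stable acceptor has a comb of size $\kappa$. Having such a comb is an MSO property of $A^+$. By (F2), it suffices to show that if there is an example, then there is one of tree-width at most 4.

Take a comb of size $\kappa$ in a stable acceptor. Among the simple paths from $h$ to $\top$ that use only edges of the exit and the handle, choose one with the fewest edges outside the handle. Make it the new exit, and discard everything outside the comb. The result is stable by Remark 1.

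If the exit visits a handle vertex and later visits one further along the handle, minimality forces it to follow the handle between them. So the exit meets the handle in intervals $J_1,J_2,\dots$, each lying wholly before the preceding one. A detour leads from the last vertex of $J_i$ to the first vertex of $J_{i+1}$.

Regard each detour as a single edge. Each gap between consecutive handle vertices is then crossed by one handle edge and at most two detours. So the handle and detours form a graph of cut-width, and hence tree-width, at most 3. Subdividing the detours preserves the bound on tree-width. After $h$ is deleted, the rest of the comb consists of trees, each attached to this graph at no more than one vertex. Restoring $h$ raises the tree-width to at most 4. □

Muggleton's algorithm IM1 evaluates its criterion once, on the prefix tree, and does not fold. Its sound classes are covered as well. Let $\eta(x,y)$ be an MSO formula whose truth in $PT(S)$ persists when $S$ grows. Examples are "both are final" and "the last $k$ letters agree". Let $PT(S)/\eta$ be the possibly nondeterministic acceptor obtained by merging all pairs that satisfy $\eta$.

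**Corollary 1.** *Let $\mathcal L_\eta$ be the class of regular $L$ such that $L(PT(S)/\eta)\subseteq L$ for all samples $S\subseteq L$. Given $\eta$, it is decidable whether $\mathcal L_\eta$ is identifiable.*

*Proof.* Let $\theta^A(p,q)$ hold if, for some sample $S\subseteq L(A)$, the tree $PT(S)$ satisfies $\eta(u,v)$ with $A(u)=p$ and $A(v)=q$. This criterion is monotone. It is an MSO property of the unfolding of $A$ with $p$ and $q$ marked, since finiteness is MSO-definable in finitely branching trees. By (F3) it is effectively regular. It remains to show that $\mathcal L_\eta=Sound(\theta)$.

The acceptor $M(S)$ identifies all $\eta$-pairs of $PT(S)$, so $L(PT(S)/\eta)\subseteq\langle S\rangle$. Thus $Sound(\theta)\subseteq\mathcal L_\eta$. Conversely, let $L\in\mathcal L_\eta$, and let $\eta(u,v)$ hold in $PT(S)$ with $S\subseteq L$. If $uz\in L$, then $PT(S\cup\{uz\})/\eta$ accepts $vz$, so $vz\in L$. By symmetry $T_L(u)=T_L(v)$. The minimal acceptor of $L$ is therefore stable, and $L$ is sound. □

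## 6 Tail-Sharing Programs

A criterion is *tail-sharing* if $\theta^A(p,q)$ implies that $p$ and $q$ accept a common word. Every program in Table 1 is tail-sharing. So is any program obtained from them by adding marking rules and further conditions to the rule bodies. For such programs the bound of Lemma 4 improves sharply, because a rule that merges two teeth must also merge all teeth that look alike.

**Lemma 6.** *For each complete tail-sharing rule program there is a constant $K$ such that, in any stable acceptor, at most $K(|w|+1)$ states accept a given word $w$.*

*Proof.* Let $B$ be stable, equipped with its least closed marking, and let $T$ be a spanning tree. Let $X$ be the set of states that accept $w$.

*Selecting similar states.* From each state of $X$, follow $w{\dashv}$ for as long as the path uses edges of $T$. This takes between $0$ and $|w|$ steps. Distinct states that take equally many steps arrive at distinct states, because $T$ is a tree. So there are a suffix $z$ of $w$ and a set $Y$ of at least $|X|/(|w|+1)$ states with the following property: each $y\in Y$ accepts $z$, and the path from $y$ labelled $z{\dashv}$ begins with an edge outside $T$. We bound $|Y|$ by a constant.

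Let $r$ bound the number of variables in a rule. Regard $T$ as a structure with its edge labels, start state and marks, but with no final states. Measure distance in $T$ without regard to direction. Since $T$ has degree at most $s$, its balls of any fixed radius have bounded size and boundedly many isomorphism types. Hence, if $|Y|$ exceeds a constant $K$ depending only on the program, there is $Z\subseteq Y$ such that

- $|Z|>s^{\kappa-1}$;
- the members of $Z$ are at pairwise distance greater than $2r+1$;
- their balls of radius $r$ are isomorphic, centre corresponding to centre.

We derive a contradiction from this.

*Unfolding the paths.* For $y\in Z$, let $y_i$ be the vertex of $B^+$ reached from $y$ by the first $i$ symbols of $z{\dashv}$. Let $j$ be least such that the vertices $y_j$, for $y\in Z$, all coincide. Then $1\le j\le|z|+1$.

Build a graph $G^+$ from $T$ as follows. For each $y\in Z$ add a path

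$$y=(y,0),\ (y,1),\ \dots,\ (y,j-1),\ h$$

labelled by the first $j$ symbols of $z{\dashv}$. Its vertices after $y$ are new, and $h$ is common to all these paths. Call the $(y,i)$ *tooth states*. Add a new path from $h$ to $\top$ carrying the remaining symbols, with $h=\top$ if there are none.

The resulting automaton $G$ is deterministic, by the choice of $Y$, though it need not be trimmed. There is a homomorphism $\pi:G\to B$ that fixes $T$ and sends $(y,i)$ to $y_i$. Give $(y,i)$ the marks common to all the states $y'_i$ with $y'\in Z$. Give every other state the marks of its image. This leaves the marks on $T$ unchanged, and $\pi$ preserves marks.

*Symmetry.* A permutation $\sigma$ of $Z$ induces an automorphism of the part of $G$ consisting of the balls and the added paths. It permutes the balls, sends $(y,i)$ to $(\sigma y,i)$, and fixes the path from $h$ on.

Let $g$ be a match of a rule in $G$. Group the variables of the rule into the connected components determined by its transition atoms. If the image of a component contains a tooth state, that image lies in the part just described. Apply the automorphism to all such components, and leave the others alone. The result $g^\sigma$ is again a match.

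It follows that the marking of $G$ is closed. Indeed, let $g$ match a rule with head $\mu(x)$. Then $\pi g$ is a match in $B$, so $\pi g(x)$ has the mark $\mu$. This suffices unless $g(x)$ is a tooth state $(y,i)$. In that case the matches $\pi g^\sigma$ show that every $y'_i$ has the mark $\mu$, and hence so does $(y,i)$.

*The contradiction.* Let $F$ be the trimmed part of $G$. Its tree states and tooth states form a tree that avoids the path from $h$ to $\top$ and contains $|Z|$ predecessors of $h$. The program is complete, so Lemma 4(1) shows that $F$ is not stable. Some merging rule therefore has a match $g$ in $F$ whose head is a pair $p\ne q$. Since the marking of $G$ is closed, $g$ is also a match in $G$. Since $B$ is stable, $\pi(p)=\pi(q)$.

By tail-sharing, two paths in $F^+$ with the same label lead from $p$ and $q$ to $\top$. They first coincide at $h$, the only vertex with more than one incoming edge. One step earlier they are at $(y,j-1)$ and $(y',j-1)$, with $y\ne y'$. Trace both paths backwards. If they extend as far as $y$ and $y'$, then $\pi(p)=\pi(q)$ and the determinism of $B$ give $y=y'$, which is false. So $p=(y,i)$ and $q=(y',i)$ for some $i<j$.

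Now apply the stability of $B$ to the matches $\pi g^\sigma$. It gives $(\sigma y)_i=(\sigma y')_i$ for every permutation $\sigma$. All the states $y_i$ therefore coincide, contrary to the minimality of $j$. □

**Theorem 3.** *Let $\theta$ be given by a tail-sharing rule program. Exactly one of the following holds, and it is decidable which.*

1. *No learner identifies $Sound(\theta)$.*
2. *$M$ identifies $Sound(\theta)$ and runs in polynomial time. Moreover, every language with an $n$-state nondeterministic acceptor has a sample of length $O(n^{10})$ after which the conjecture of $M$ never changes. This sample is characteristic when the language is sound.*

*Proof.* By Theorems 1 and 2, only the sample bound for a complete program remains. By Lemma 6, the hypothesis of Lemma 5 holds with $N=Kn^2$. □

## 7 Limits of the Classification

Theorem 3 is false without tail-sharing, and the general bound in Theorem 1 is optimal up to the factor $\log n$ in the exponent.

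**Proposition 1.** *There is a complete rule program with sound languages $L_m$, accepted with $m+1$ states, whose characteristic samples all have length at least $2^m$.*

*Proof.* Let $\Sigma=\{a,b,c\}$. Merge final states, states with a common $a$-successor, and states with a common $b$-successor. Also merge the two ends of any path labelled $ac$ or $bc$.

In a stable acceptor, the shortest words reaching each state lie in $c^*(a+b)^*$. Consider a $c$-predecessor of a state $h$. If it is reached by a word ending in $a$ or $b$, it is the $a$- or $b$-successor of $h$. Among the states reached by $c^*$, at most two have the same $c$-successor. So $h$ has at most four $c$-predecessors, and at most six predecessors in all. There is only one final state. Combs are therefore bounded, and the program is complete.

Take the acceptor whose states are the words over $\{a,b\}$ of length at most $m$. The letters $a$ and $b$ append themselves, $c$ deletes the last letter, and $\lambda$ is initial and final. This acceptor is stable. Its language $L_m$ is also accepted with $m+1$ states, which record only the length. Deleting any one of the $2^m$ leaves gives a stable acceptor for a proper subset of $L_m$. So a characteristic sample must visit every leaf. □

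By Theorem 3, each function distinguishable class has polynomial characteristic samples. The identifiable class just described is therefore contained in none of them.

Theorem 1 is false for monotone criteria in general.

**Proposition 2.** *There is a monotone criterion that satisfies condition 4 of Theorem 1, although its sound class is not identifiable.*

*Proof.* Over three letters, merge $p$ and $q$ whenever there is a path $o\xrightarrow{xx}p\xrightarrow{x}q$ for some word $x\neq\lambda$. The sample $\{uv^iw:i\le3\}$ causes $uv^2$ and $uv^3$ to be merged, so condition 4 holds.

Let $U$ be the right Cayley graph of the quotient of $\Sigma^*$ by all relations $x^2=x^3$, with every state final. Each square-free word is alone in its class, and there are infinitely many such words by Thue's theorem [18]. So $U$ is infinite. The acceptors $U|\Sigma^{\le t}$ are stable, and their languages are proper subsets of $\Sigma^*$ that increase to $\Sigma^*$. Since $\Sigma^*$ is sound, Lemma 1 applies. □

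Finally, membership in LRI can be read off the minimal acceptor [7, Theorem 3]. One might hope for a similar test for every criterion. None exists, even though convergence on *all* regular languages is decidable.

**Theorem 4.** *There is a fixed tail-sharing rule program for which it is undecidable, given a stable acceptor, whether its language belongs to $Learn(\theta)$.*

*Proof.* By the Adian–Rabin theorem there is a fixed $k$ for which it is undecidable whether a finite presentation on $k$ generators defines a finite group [19]. Let $F_k$ be the free group of rank $k$, and let $G=F_k\times F_k$. Given a presentation of a group $Q$, let $H\le G$ be generated by the pairs $(x,x)$ for generators $x$ and $(\rho,1)$ for relators $\rho$. This is Mihailova's subgroup. It consists of the pairs whose coordinates agree in $Q$, so it has index $|Q|$ [19].

Let $\Gamma$ be a finite generating set of $G$ closed under inverses. By the above, it is undecidable whether a given finite $R\subseteq\Gamma^*$ generates a subgroup $H$ of finite index. Fix a finite monoid presentation of $G$ over $\Gamma$ with relations of the form $\rho=1$. Let $\Sigma=\Gamma\cup\bar\Gamma\cup\{e\}$, where $\bar\Gamma$ is a disjoint copy of $\Gamma$. The program merges two final states $p,q$ in each of the following cases.

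1. $p\xrightarrow{\rho}q$ for a relation $\rho=1$ of the presentation.
2. $x\xrightarrow{\bar ae}p$ and $x\xrightarrow{ea}q$ for some state $x$ and some $a\in\Gamma$.
3. $p$ is the $e$-successor of the initial state, and $q$ is the $e$-successor of a final state.

It is tail-sharing, since both states accept $\lambda$. Given $R$, put

$$L=\bar R\ \cup\ Pref(\bar R)\,e\,\Gamma^*.$$

For a subgroup $H'\supseteq H$, let $U_{H'}$ consist of $PT(\bar R)$, the graph of right cosets of $H'$ with every coset final, and an $e$-edge from each $\bar u\in Pref(\bar R)$ to $H'u$. This automaton accepts $L$, and no rule applies to two distinct states of it. In particular, $U_G$ is a finite stable acceptor for $L$, computable from $R$. We show that $L\in Learn(\theta)$ iff $H$ has finite index.

If $L=\langle S\rangle$, then the stable acceptor $U_H|S$ accepts $L$, by Lemma 2. This finite acceptor therefore contains every coset of $H$.

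Conversely, for $x,y\in Pref(L)$, write $x\approx y$ if they reach the same state of $M(S)$ for some sample $S\subseteq L$, and hence for all larger samples. This is an equivalence relation. Equivalent words have the same tails, because $L$ is sound, and they stay equivalent when extended within $Pref(L)$.

Rule 1 gives $eu\rho\approx eu$ for all $u\in\Gamma^*$, so $G$ acts transitively on the classes of words in $e\Gamma^*$. Rule 2 gives $\bar ue\approx eu$ for $\bar u\in Pref(\bar R)$, by induction on length. Rule 3 then gives $eu\approx e$ for $u\in R$, so $H$ fixes the class of $e$. If $H$ has finite index, it follows that $\approx$ has finitely many classes.

Choose a representative of each class, including $\lambda$. Take $S\subseteq L$ so large that it contains the representatives lying in $L$, and that $M(S)$ identifies each one-letter extension in $Pref(L)$ of a representative with its own representative. By induction, every word of $Pref(L)$ reaches the same state as its representative. Hence $L=\langle S\rangle$. □

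## 8 Conclusion

For regular merging criteria, the boundary between ZR and its truncation in [7] can now be located in general. The only obstruction to identifying the sound languages is a comb, a one-loop language always reveals it, and its presence is decidable. When it is absent, the merging algorithm converges on every regular language, and tail-sharing programs do so with polynomial time and data.

Three questions remain open. Our decision procedure passes through MSO types, and the exact complexity of the problem for rule programs is unknown. We do not know whether the existence of polynomial characteristic samples is decidable for programs that are not tail-sharing. Finally, criteria that test for the *absence* of a transition are not monotone and fall outside these results. They include equality of $k$-followers and the neighborhood function of [7].
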